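\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Entropy Solutions of First-Order BSPDEs and the Dirichlet Problem for Degenerate BSPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study backward stochastic scalar conservation laws on an arbitrary filtration, with zero boundary value on a bounded Lipschitz domain which may move randomly. The flux is random, Lipschitz in the unknown and $C^1$ in space. We define entropy solutions by replacing Kruzhkov's constants with martingales. Under linear growth and integrability conditions we prove existence, uniqueness and an $L^1$-comparison principle. The marginal value of a swing option is a solution of this kind. On a Brownian filtration we deduce that the vanishing viscosity method converges for the homogeneous Dirichlet problem for degenerate second-order BSPDEs in divergence form, with smooth diffusion vector fields, a nonlinear $C^1$ flux and bounded data. No ellipticity and no condition on the coefficients at the boundary are required.
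\\[0.2cm] \emph{Keywords:} Backward SPDE, conservation laws, entropy solutions, vanishing viscosity, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 35L65; 35K65; 91G20.
\end{abstract}

\section{Introduction}

The holder of a swing option chooses the rate $v\in[0,L]$ at which to draw on one unit of a commodity. If $X$ is the discounted payoff per unit and the volume $y$ has been used by time $t$, the contract is worth
$$
J(t,y)=\esssup\Big\{E\Big[\int_t^T v_sX_s\,ds\,\Big|\,\cF_t\Big];\ v \text{ adapted},\ \int_t^Tv_s\,ds\le 1-y\Big\}.
$$
For an arbitrary filtration, Bender and Dokuchaev (2016) showed that $J$ solves the backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{swing}
J(t,y)=E\Big[L\int_t^T(X_s+D_y^-J(s,y))_+\,ds\,\Big|\,\cF_t\Big],\qquad J(t,1)=0.
\end{equation}
They regard (\ref{swing}) as a first example of a degenerate BSPDE in a domain with boundary, and they point out that a theory for such equations is missing. In the whole space one approximates by non-degenerate equations, but the regularity needed to pass to the limit is lost at a boundary. Their own arguments rely on the control problem.

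The starting point of the present paper is that the marginal value $-D^-_yJ$ formally solves a conservation law. We therefore consider the general equation
\begin{equation}\label{bscl}
u_t(x)=E\Big[\xi(x)+\int_t^T\big(\dv [F(s,x,u_s(x))]+f(s,x,u_s(x))\big)ds\,\Big|\,\cF_t\Big]
\end{equation}
with zero boundary value in a bounded Lipschitz domain $D\subset\R^d$. The coefficients are Lipschitz in $u$, grow linearly, and are only progressively measurable in $(\omega,t)$. The flux $F$ is $C^1$ in $x$ and need not be convex. The filtration is arbitrary. We also allow the domain to be deformed by adapted $C^2$-diffeomorphisms which are merely continuous in time.

Solutions of (\ref{bscl}) develop shocks, so a selection rule is needed. Kruzhkov (1970) compares the solution of a deterministic conservation law with all constants. We compare it with all \emph{martingales} $K$, and require that $(u-K)_+$ and $(u-K)_-$ are submartingales up to the flux and source terms. Our main result (Theorems \ref{thm:comp} and \ref{thm:ex}) is that, under assumptions (A1)--(A3) below, there is exactly one such entropy solution. Two solutions satisfy
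$$
\|(u_t-\tilde u_t)_+\|_{L^1}\le e^{\lambda(T-t)}E\big[\|(\xi-\tilde\xi)_+\|_{L^1}\,\big|\,\cF_t\big],
$$
where $\lambda$ is a Lipschitz constant of $f$. Uniqueness holds even among measure-valued solutions. Hence consistent approximations converge strongly as soon as they are dominated by a martingale, and no estimate of derivatives is needed.

This removes the obstacle described above. On a Brownian filtration consider
\begin{equation}\label{second}
-du=\Big(\frac12\sum_{k=1}^{\bar m}B_k^2u+\sum_{k=1}^mB_kZ^k+\dv[F(u)]+f(u)\Big)dt-\sum_{k=1}^mZ^kdW^k
\end{equation}
in $D$ with zero Dirichlet condition, where $\bar m\ge m$ and $B_kv=\dv(\beta_kv)$ for random vector fields $\beta_k$. The usual coercivity condition asks that $\sum_{k>m}\beta_k\beta_k^\top$ be positive definite, whereas here it may vanish. For smooth $\beta_k$, a uniformly Lipschitz $C^1$ flux and bounded data, Theorem \ref{thm:visc} shows that the solutions with an additional term $\eps\Delta u$ converge strongly as $\eps\downarrow0$. The limit solves (\ref{second}) and is uniquely characterized by an entropy condition. Nothing is assumed about the position of the vector fields relative to $\partial D$. The reason is that (\ref{second}) becomes a first-order equation in a moving domain when it is written along its stochastic characteristics.

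We note that BSPDEs entered non-Markovian control with Peng (1992). For degenerate equations in the whole space see Ma and Yong (1999), Du, Tang and Zhang (2013), and Du and Zhang (2013). In bounded domains, Dokuchaev (2015) treats linear equations under restrictions at the boundary, and defines solutions through killed characteristics. Uniqueness for (\ref{swing}) is known among solutions for which a differential inclusion is solvable, and among classical solutions; see Bender and Dokuchaev (2016, 2017). Dokuchaev (2017) extends the existence result to several volume constraints. First-order stochastic Hamilton--Jacobi equations in the whole space are studied on Brownian filtrations by Qiu and Wei (2019) and by Cardaliaguet and Souganidis (2022). Carmona and Delarue (2013) relate Markovian forward-backward equations to conservation laws. We are not aware of an earlier entropy theory for BSPDEs.

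We borrow several tools from the deterministic theory. Measure-valued solutions are due to DiPerna (1985) and, with boundaries, Szepessy (1989). The boundary condition goes back to Bardos, Le Roux and N\'ed\'elec (1979). We use it in the form of Carrillo (1999), together with his splitting into positive and negative parts; see also Vovelle (2002), and Neves (2003) for moving domains. For \emph{forward} stochastic conservation laws we refer to Feng and Nualart (2008) and Debussche and Vovelle (2010), and to Friz and Gess (2016) for transformations by flows. The closest precedent for our definition is Karlsen and Storr{\o}sten (2017), who replace Kruzhkov's constants by Malliavin differentiable random variables in the forward setting. In the backward setting the martingale part is itself unknown, may jump, and has no integral representation. The new step is Lemma \ref{lem:doubling}, which doubles the variables without identifying the martingale parts. It tests one solution against conditional expectations of the quantiles of the other.

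We do not treat general boundary data or coefficients $F,f$ which depend on the martingale part. Constants alone do not give uniqueness of measure-valued solutions (Example \ref{ex}), and we leave open whether they suffice for function-valued ones.

The paper is organized as follows. Section 2 contains the setting and the definition, and Section 3 the doubling lemma. Uniqueness and existence are proved in Sections 4 and 5. Section 6 identifies the marginal value of the swing option as an entropy solution, and Section 7 treats (\ref{second}).

\section{Some basic properties of entropy solutions}

We fix a filtered probability space $(\Omega,\cF,\mathbb F,P)$ with the usual conditions, a horizon $T$, and conjugate exponents $p,p'\in(1,\infty)$. Stopping times take values in $[0,T]$. By $\cM$ we denote the RCLL martingales $K$ with $K_T\in L^p$, and $a_\pm=\max(\pm a,0)$. For stopping times $\sigma\le\tau$, a property holds \emph{on} $[\sigma,\tau]$ if, almost surely on $\{\sigma<\tau\}$, it holds for all $t\in[\sigma,\tau]$. A right-continuous adapted process $Y$ with $E\sup_t|Y_t|<\infty$ is a \emph{submartingale on} $[\sigma,\tau]$ if $EY_{\sigma'}\le EY_{\tau'}$ for all stopping times $\sigma\le\sigma'\le\tau'\le\tau$.

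We work on the torus $\T=\R^d/\mathbb Z^d$. Its side length plays no role, so bounded domains of $\R^d$ are included. The following two assumptions are always in force.
\begin{itemize}
\item[(A1)] $D\subset\T$ is open with Lipschitz boundary, or $D=\T$. Moreover $D_t=\Psi_t^{-1}(D)$, where $\Psi$ is an adapted process of $C^2$-diffeomorphisms of $\T$ with $\Psi_0=\mathrm{id}$ and with continuous paths in $C^2$.
\item[(A2)] $F(t,x,a)\in\R^d$ and $f(t,x,a)\in\R$ are progressively measurable, and $F,\nabla_xF,f$ are continuous in $(x,a)$. There are a constant $\lambda$ and a progressive process $\kappa\ge0$ with $\int_0^T\kappa_t\,dt\in L^{p'}$ such that
\begin{gather*}
|F(t,x,a)-F(t,x,b)|\le\kappa_t|a-b|,\qquad |f(t,x,a)-f(t,x,b)|\le\lambda|a-b|,\\
(|F|+|\nabla_xF|+|f|)(t,x,a)\le\kappa_t(1+|a|).
\end{gather*}
\end{itemize}
A \emph{terminal value} is an $\cF_T\otimes\mathcal B(\T)$-measurable $\xi$ which vanishes outside $D_T$ and satisfies $\sup_x|\xi(x)|\in L^p$. We write $\dv_xF$ for the divergence at fixed $a$, often drop the argument $t$, and put $Q=\{(\omega,t,x);\ x\in D_t(\omega)\}$. A \emph{test function} is a nonnegative element of $C^\infty(\T)$.

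A \emph{Young process} is an adapted, weakly right-continuous process of probability measures $\nu_t(dx,da)=\nu_{t,x}(da)\,dx$ on $\T\times\R$ which is carried by $\{|a|\le N_t\}$ for some $N\in\cM$, $N\ge1$. An adapted field $u$ with right-continuous paths in $L^1(\T)$ and $|u_t|\le N_t$ is identified with the Young process $\nu_{t,x}=\delta_{u_t(x)}$. Let
$$
\Phi(x,a,b)=\one_{\{a>b\}}\big(F(x,a)-F(x,b)\big).
$$
Both $\Phi$ and $\nabla_x\Phi$ are continuous in $(x,a,b)$. For a test function $\phi$, $k\in\R$ and $K\in\cM$ we define
\begin{align*}
R^+_\nu(t,\phi,k)&=\int\Big(\Phi(x,a,k)\cdot\nabla\phi-\one_{\{a>k\}}\big(\dv_xF(x,k)+f(x,a)\big)\phi\Big)d\nu_t,\\
R^-_\nu(t,\phi,k)&=\int\Big(\Phi(x,k,a)\cdot\nabla\phi+\one_{\{k>a\}}\big(\dv_xF(x,k)+f(x,a)\big)\phi\Big)d\nu_t,\\
\cE^\pm_t(\nu;\phi,K)&=\int(a-K_t)_\pm\,\phi\,d\nu_t-\int_0^tR^\pm_\nu(s,\phi,K_s)\,ds.
\end{align*}
By the inequalities of H\"older and Doob, $\sup_t(N_t+|K_t|)\int_0^T(1+\kappa_t)\,dt$ is integrable. This bound justifies the uses of dominated convergence below.

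\begin{defi}\label{def}
A Young process $\nu$ is a \emph{measure-valued entropy solution} with terminal value $\xi$ if $\nu_{T,x}=\delta_{\xi(x)}$, if $\nu_{t,x}=\delta_0$ for all $t$ and almost every $x\notin D_t$, and if for each sign, each test function $\phi$ and each $K\in\cM$ the process $\cE^\pm(\nu;\phi,K)$ is a submartingale
\begin{itemize}
\item[(i)] on every $[\sigma,\tau]$ on which $\supp\phi\subset D_t$;
\item[(ii)] on $[0,T]$, provided $\pm K\ge0$.
\end{itemize}
If $\nu=\delta_u$, we call $u$ an \emph{entropy solution}.
\end{defi}

Condition (ii) is the boundary condition. For the trivial filtration and a fixed domain, (i) and (ii) are the conditions of Kruzhkov and Carrillo.

\begin{prop}\label{prop:basic}
Let $\nu$ be a measure-valued entropy solution.\\
(a) The process $\int a\phi\,d\nu_t-\int_0^t\int(F\cdot\nabla\phi-f\phi)\,d\nu_s\,ds$ is a martingale on every $[\sigma,\tau]$ on which $\supp\phi\subset D_t$. In particular, an entropy solution in a fixed domain satisfies (\ref{bscl}) in the sense of distributions on $D$.\\
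(b) There is a finite measure $\mathfrak m_\nu$ on the product of the predictable $\sigma$-field and $\mathcal B(\T)$ such that, for both signs, all $\phi$ and all $\sigma\le\tau$,
$$
E\big[\cE^\pm_\tau(\nu;\phi,0)-\cE_\sigma^\pm(\nu;\phi,0)\big]\le\int\one_{(\sigma,\tau]}\,\phi\,d\mathfrak m_\nu .
$$
\end{prop}
\begin{proof}
For (a) apply (i) with $K=\mp(N+1)$. For (b) let $\mathfrak m^\phi$ be the Dol\'eans measure of the submartingale $\cE^+(\nu;\phi,0)+\cE^-(\nu;\phi,0)$. It is additive and positively homogeneous in $\phi$, so $\mathfrak m^\phi\le\|\phi\|_\infty\mathfrak m^1$. By the theorems of Radon--Nikodym and Riesz, $d\mathfrak m^\phi/d\mathfrak m^1=\int\phi(x)\,\mathfrak k(\omega,t,dx)$ for a predictable probability kernel $\mathfrak k$. Take $\mathfrak m_\nu=\mathfrak m^1\otimes\mathfrak k$.
\end{proof}

The next example shows that DiPerna's uniqueness theorem fails for BSPDEs if only constants are admitted.

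\begin{exmp}\label{ex}
Let $D=\T$, $F=f=0$, and let $\xi$ be bounded and independent of $x$. The solution is $u_t=E[\xi|\cF_t]$. Now let $\nu_{t,x}$ be the conditional law of $\xi$ given $\cF_t$. Then $\cE^\pm(\nu;\phi,k)$ is a martingale for every constant $k$, and $\nu_T=\delta_\xi$. But $\nu_t\ne\delta_{u_t}$ unless $\xi$ is $\cF_t$-measurable.
\end{exmp}

\section{A doubling lemma}

Kruzhkov's method inserts one solution as the `constant' into the inequality for the other. The following lemma makes this possible although neither solution need be a semimartingale at a fixed point $x$.

\begin{lem}\label{lem:doubling}
Let $M,N\in\cM$ with $N\ge1$. Let $\mu,\tilde\mu$ be adapted, weakly right-continuous processes of probability measures on $[-N_t,N_t]$, and put
$$
U_t(k)=\int(a-k)_+\,\mu_t(da),\qquad V_t(k)=\int(k-b)_+\,\tilde\mu_t(db).
$$
Let $R(t,k)$ and $\tilde R(t,k)$ be progressive and bounded by $C\kappa_t(N_t+|k|)$, with $R$ right-continuous and $\tilde R$ left-continuous in $k$. Suppose that
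\begin{align}
&U_t(K_t)-\int_0^tR(r,K_r)\,dr, &&K\in\cM,\ K\ge M,\label{h1}\\
&V_t(K_t)-\int_0^t\tilde R(r,K_r)\,dr, &&K\in\cM,\label{h2}
\end{align}
are submartingales on $[\sigma,\tau]$. Then so is
$$
\iint(a\vee M_t-b)_+\,\mu_t(da)\tilde\mu_t(db)-\int_0^t\!\!\iint\big(R(r,b\vee M_r)+\tilde R(r,a\vee M_r)\big)\mu_r(da)\tilde\mu_r(db)\,dr.
$$
\end{lem}
\begin{proof}
{\it Step 1: Reductions.} After a translation by $M$ and an enlargement of $N$ we may take $M=0$.

We may also assume that $R$ and $\tilde R$ are continuous in $k$. Indeed, let $c,\tilde c$ be independent and uniform on $(0,\delta)$, and replace $a$ by $a-c$ and $b$ by $b+\tilde c$. The hypotheses then hold with the averages of $R(t,k+c)$ and $\tilde R(t,k-\tilde c)$, which are continuous in $k$. The conclusion for the new measures involves $R(t,(b+\tilde c)_++c)$ and $\tilde R(t,(a-c)_+-\tilde c)$. These tend to $R(t,b_+)$ and $\tilde R(t,a_+)$ as $\delta\downarrow0$.

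Finally, the uniform distribution on $[0,N_t]$ satisfies (\ref{h2}) with $\tilde R=0$, because $(K-\alpha N)_+$ is a submartingale for each $\alpha\in[0,1]$. We mix it into $\tilde\mu_t$ with a weight $\delta$, replace $\tilde R$ by $(1-\delta)\tilde R$, and send $\delta$ to zero at the end. The quantile function $q_t$ of $b_+$ under $\tilde\mu_t$ then maps $[0,1]$ onto $[0,N_t]$ and has Lipschitz constant $N_t/\delta$. Hence $q$ is an adapted right-continuous process in $C[0,1]$.

{\it Step 2: One time step.} Let $G_t=\iint(a_+-b)_+\,d\mu_t\,d\tilde\mu_t$. From $(a_+-b)_+=(a-b_+)_++b_-$ we get
\begin{equation}\label{G}
G_t=\int V_t(a_+)\,\mu_t(da)=V_t(0)+\int_0^1U_t(q_t(\alpha))\,d\alpha,
\end{equation}
and $V_t(k)-V_t(0)=\int_0^1(k-q_t(\alpha))_+\,d\alpha$ for $k\ge0$.

Fix stopping times $s\le t$ between $\sigma$ and $\tau$, and let $\bar q_r=E[q_t|\cF_r]$, an RCLL martingale in $C[0,1]$. We apply (\ref{h1}) to the nonnegative martingales $\bar q(\alpha)$ and integrate over $\alpha$. This gives
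\begin{equation}\label{one}
EG_t\ge E\Big[V_t(0)+\int\!\!\int_0^1(a-\bar q_s(\alpha))_+\,d\alpha\,\mu_s(da)+\int_s^t\!\!\int_0^1R(r,\bar q_r(\alpha))\,d\alpha\,dr\Big].
\end{equation}
The function $\bar q_s$ is continuous and nondecreasing, and maps $[0,1]$ onto $[0,N_s]$. For an $\cF_s$-measurable $a$ with $|a|\le N_s$, we can therefore define the $\cF_s$-measurable level $\alpha_a=\min\{\alpha;\ \bar q_s(\alpha)=a_+\}$. As $\bar q_s$ and $q_t$ are both nondecreasing,
$$
\int_0^1(a-\bar q_s(\alpha))_+\,d\alpha=\int_0^{\alpha_a}\big(\bar q_s(\alpha_a)-\bar q_s(\alpha)\big)d\alpha
=E\big[V_t(q_t(\alpha_a))-V_t(0)\,\big|\,\cF_s\big].
$$
The martingale $K_r=E[q_t(\alpha_a)|\cF_r]$ equals $\bar q_r(\alpha_a)$ for $r\ge s$, and $K_s=a_+$. So (\ref{h2}) yields
$$
EV_t(q_t(\alpha_a))\ge E\Big[V_s(a_+)+\int_s^t\tilde R(r,\bar q_r(\alpha_a))\,dr\Big].
$$
We let $a$ run through the quantiles of $\mu_s$ and integrate. With (\ref{G}) and (\ref{one}) we obtain
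\begin{equation}\label{step}
E[G_t-G_s]\ge E\int_s^t\Big(\int_0^1R(r,\bar q_r(\alpha))\,d\alpha+\int\tilde R(r,\bar q_r(\alpha_a))\,\mu_s(da)\Big)dr.
\end{equation}

{\it Step 3: Passage to the limit.} We sum (\ref{step}) over the partition $\tau_i=((iT/n)\vee\sigma)\wedge\tau$. Given $r\in[iT/n,(i+1)T/n)$, put $s=\tau_i$, $t=\tau_{i+1}$ and $\hat r=(r\vee\sigma)\wedge\tau$. A right-continuous path has at most countably many discontinuities. Hence, for almost every $r$, we have $q_s,q_t\to q_{\hat r}$ in $L^1(\Omega;C[0,1])$ and $\mu_s\to\mu_{\hat r}$ almost surely as $n\to\infty$. Since $\bar q_s-q_s=E[q_t-q_s|\cF_s]$, and likewise at $\hat r$, also $\bar q_s,\bar q_{\hat r}\to q_{\hat r}$ in $L^1(\Omega;C[0,1])$. In particular,
$$
\sup_a|\bar q_{\hat r}(\alpha_a)-a_+|\le\|\bar q_{\hat r}-\bar q_s\|_\infty\to0
$$
in probability. By dominated convergence,
$$
E[G_\tau-G_\sigma]\ge E\int_\sigma^\tau\Big(\int R(r,b_+)\,\tilde\mu_r(db)+\int\tilde R(r,a_+)\,\mu_r(da)\Big)dr .
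$$
The same argument applies to every stochastic subinterval of $[\sigma,\tau]$.
\end{proof}

\section{Uniqueness for the BSPDE}

In this section $\nu$ and $\tilde\nu$ are measure-valued entropy solutions with terminal values $\xi$ and $\tilde\xi$, and with a common bound $N$. We write
$$
\langle g\rangle_t=\int_\T\iint g(x,a,b)\,\nu_{t,x}(da)\,\tilde\nu_{t,x}(db)\,dx .
$$

\begin{thm}\label{thm:comp}
Suppose (A1) and (A2). Then, for every stopping time $\sigma$,
$$
\langle(a-b)_+\rangle_\sigma\le e^{\lambda(T-\sigma)}E\big[\|(\xi-\tilde\xi)_+\|_{L^1}\,\big|\,\cF_\sigma\big].
$$
\end{thm}

We prepare the proof by two lower bounds for
$$
\Lambda(\psi;\sigma,\tau)=E\Big[\langle(a-b)_+\psi\rangle_\tau-\langle(a-b)_+\psi\rangle_\sigma-\int_\sigma^\tau\big\langle\Phi\cdot\nabla\psi-\lambda(a-b)_+\psi\big\rangle_t\,dt\Big],
$$
where $\psi$ is a test function. Let $\rho_\eps$ be a standard mollifier supported in the open ball $B(0,\eps)$. Continuity of translations in $L^1$, applied to the distribution functions of $\tilde\nu_{t,x}$, shows that for every $(\omega,t)$
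\begin{equation}\label{transl}
\int_\T\mathcal W_1(\tilde\nu_{t,x+h},\tilde\nu_{t,x})\,dx\to0,\qquad h\to0,
\end{equation}
where $\mathcal W_1$ is the Wasserstein distance.

\begin{lem}\label{lem:int}
Suppose there is a constant $r>0$ such that the $r$-neighborhood of $\supp\psi$ lies in $D_t$ on $[\sigma,\tau]$. Then $\Lambda(\psi;\sigma,\tau)\ge0$.
\end{lem}
\begin{proof}
For $z\in\supp\psi$ and $\eps<r$ put $\phi=\rho_\eps(\cdot-z)$. We apply Lemma \ref{lem:doubling} with $M=-N$ to
$$
\mu_t=\int\phi(x)\nu_{t,x}\,dx,\quad \tilde\mu_t=\int\phi(y)\tilde\nu_{t,y}\,dy,\quad R=R_\nu^+(\cdot,\phi,\cdot),\quad \tilde R=R^-_{\tilde\nu}(\cdot,\phi,\cdot),
$$
and integrate against $\psi(z)\,dz$. Let $\chi(x,y)=\int\psi(z)\rho_\eps(x-z)\rho_\eps(y-z)\,dz$. We find that
$$
\iint(a-b)_+\chi\,d\nu_t\,d\tilde\nu_t-\int_0^t\!\!\iint(I_1+I_2+I_3)\,d\nu_s\,d\tilde\nu_s\,ds
$$
is a submartingale on $[\sigma,\tau]$, where, with $\Phi(x)=\Phi(x,a,b)$,
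\begin{align*}
I_1&=\Phi(x)\cdot(\nabla_x+\nabla_y)\chi,\qquad I_2=\dv_y\big[(\Phi(y)-\Phi(x))\chi\big],\\
I_3&=\one_{\{a>b\}}\big(\dv_xF(y,b)-\dv_xF(x,b)+f(y,b)-f(x,a)\big)\chi .
\end{align*}
Now let $\eps\downarrow0$. Note that $(\nabla_x+\nabla_y)\chi$ is given by the formula for $\chi$ with $\nabla\psi$ in place of $\psi$. By (\ref{transl}), the integrals of $(a-b)_+\chi$ and $I_1$ converge to $\langle(a-b)_+\psi\rangle$ and $\langle\Phi\cdot\nabla\psi\rangle$. By (A2), $I_3\ge-(\lambda(a-b)_++o(1))\chi$.

Since $\int I_2\,dy=0$, we may replace $\tilde\nu_{s,y}$ by $\tilde\nu_{s,y}-\tilde\nu_{s,x}$ in the integral of $I_2$. The functions $\eps^dI_2$ vanish for $|x-y|\ge2\eps$. On $|a|,|b|\le N_s$ they are bounded by $C\kappa_sN_s$, and they are equicontinuous in $(a,b)$ because $\nabla_x\Phi$ is continuous. So this integral tends to zero by (\ref{transl}). Dominated convergence completes the proof.
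\end{proof}

Near the boundary we obtain the same inequality up to an error. It is essential that the measure in the error term is restricted to $Q$.

\begin{lem}\label{lem:bd}
Let $D\ne\T$, $\zeta\in\R^d$ and $r>0$. Suppose that on $[\sigma,\tau]$
\begin{equation}\label{cone}
x\in D_t,\quad \dist(x,\supp\psi)\le r,\quad 0<\eps\le r\quad\Longrightarrow\quad\bar B(x+\eps\zeta,4\eps)\subset D_t.
\end{equation}
Then, with $\mathfrak m=\mathfrak m_\nu+\mathfrak m_{\tilde\nu}$ and a constant $C$ depending only on $d$,
$$
\Lambda(\psi;\sigma,\tau)\ge-\int_Q\one_{(\sigma,\tau]}\,\psi\,d\mathfrak m-C(1+|\zeta|)\,\|\psi\|_{L^1}\,E\int_\sigma^\tau\kappa_tN_t\,dt .
$$
\end{lem}
\begin{proof}
We have $(a-b)_+=(a_+-b_+)_++(b_--a_-)_+$ and $\Phi(x,a,b)=\Phi(x,a_+,b_+)+\Phi(x,-a_-,-b_-)$. We treat the first summands. The second ones are handled by exchanging the two solutions and changing their signs, which replaces $F(a),f(a)$ by $-F(-a),-f(-a)$.

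Fix $z\in\supp\psi$ and $\eps\le r/(1+|\zeta|)$. Put $\phi=\rho_\eps(\cdot-z+\eps\zeta)$, $\tilde\phi=\rho_\eps(\cdot-z)$, and
\begin{align*}
Y^z_t&=\iint(a_+-b_+)_+\,\phi(x)\tilde\phi(y)\,\nu_t(dx,da)\,\tilde\nu_t(dy,db),\\
S^z_t&=-\iint\Phi(y,a_+,b_+)\cdot\nabla_z\big(\phi(x)\tilde\phi(y)\big)\,\nu_t(dx,da)\,\tilde\nu_t(dy,db).
\end{align*}
The process $\gamma_t=\dist(z,\T\setminus D_t)$ is adapted and continuous. Its successive passages through the levels $3\eps$ and $2\eps$ split $[\sigma,\tau]$ into almost surely finitely many stochastic intervals, on which alternately $\gamma\le3\eps$ and $\gamma\ge2\eps$.

Suppose $\gamma_t\le3\eps$. Then $B(z-\eps\zeta,\eps)$ does not meet $D_t$, since otherwise (\ref{cone}) would give $\bar B(z,3\eps)\subset D_t$. Hence $\nu_{t,x}=\delta_0$ on $\supp\phi$, and $Y_t^z=S^z_t=0$.

On an interval with $\gamma\ge2\eps$ we have $\supp\tilde\phi\subset D_t$. We use (ii) for $\nu$ and $\phi$, use (i) for $\tilde\nu$ and $\tilde\phi$, and apply Lemma \ref{lem:doubling} with $M=0$. Observe that
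\begin{gather*}
(a_+-b)_+=(a_+-b_+)_++b_-,\qquad \Phi(x,a,b_+)=\Phi(x,a_+,b_+),\\
\Phi(y,a_+,b)=\Phi(y,a_+,b_+)+\Phi(y,0,b).
\end{gather*}
The terms of order zero are bounded by $C\kappa N$. Replacing $\Phi(x,a_+,b_+)$ by $\Phi(y,a_+,b_+)$ costs at most $C(1+|\zeta|)\kappa N$, because $|x-y|\le(2+|\zeta|)\eps$ and $\|\nabla\phi\|_{L^1}\le C/\eps$. Therefore
$$
Y^z_t+\cE^-_t(\tilde\nu;\tilde\phi,0)-\int_0^t\big(S^z_s-C(1+|\zeta|)\kappa_sN_s\big)ds
$$
is a submartingale on this interval. Moreover $\tilde\phi=\one_Q\tilde\phi$ there.

Summing over all intervals and using Proposition \ref{prop:basic}(b), we get
$$
E\Big[Y^z_\tau-Y_\sigma^z-\int_\sigma^\tau S^z_t\,dt\Big]\ge-\int_Q\one_{(\sigma,\tau]}\,\tilde\phi\,d\mathfrak m_{\tilde\nu}-C(1+|\zeta|)\,E\int_\sigma^\tau\kappa_tN_t\,dt.
$$
We integrate against $\psi(z)\,dz$, move $\nabla_z$ onto $\psi$, and let $\eps\downarrow0$ with the help of (\ref{transl}). The term of $\Lambda$ which contains $\lambda$ is nonnegative, so the claim follows.
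\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We first show that $\Lambda(1;\sigma,T)\ge0$. For $D=\T$ this is Lemma \ref{lem:int}, so let $D\neq\T$.

{\it Step 1: Localization.} For $\ell\ge3$ let
$$
T_\ell=\inf\{t;\ \|\nabla\Psi_t\|_\infty+\|(\nabla\Psi_t)^{-1}\|_\infty+\|\nabla^2\Psi_t\|_\infty\ge\ell\}\wedge T,
$$
with operator norms. For small $r>0$ choose a finite smooth partition of unity $(\psi_j)$ with $\supp\psi_j\subset B(x_j,r)$. Put $\sigma_0=\sigma\wedge T_\ell$ and
$$
\sigma_{i+1}=\inf\{t\ge\sigma_i;\ \|\Psi_t-\Psi_{\sigma_i}\|_{C^1}\ge r\}\wedge T_\ell .
$$
Almost surely $\sigma_i=T_\ell$ for large $i$. On $[\sigma_i,\sigma_{i+1}]$ we have $|\Psi_t^{-1}-\Psi_{\sigma_i}^{-1}|\le\ell r$.

{\it Step 2: The cone condition.} As $D$ is Lipschitz, there is $c>0$ with the following property. To every $y_0$ one can measurably assign a unit vector $\zeta_0$ such that $y+sw\in D$ whenever $y\in D$, $|y-y_0|\le c$, $|w-\zeta_0|\le c$ and $0<s\le c$.

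Take $y_0=\Psi_{\sigma_i}(x_j)$, $A=\nabla\Psi_{\sigma_i}(x_j)$ and $C_1=2\ell(4+\sqrt d)/c$. Let $\zeta\in\mathbb Z^d$ be obtained by rounding $C_1A^{-1}\zeta_0$. Then $|A(\zeta+w)-C_1\zeta_0|\le C_1c/2$ for $|w|\le4$. For $t\in[\sigma_i,\sigma_{i+1}]$, $|x-x_j|\le2r$ and $\eps\le r$,
$$
\Psi_t(x)=y_0+O(r),\qquad\Psi_t(x+\eps(\zeta+w))=\Psi_t(x)+\eps\big(A(\zeta+w)+O(r)\big),
$$
with constants depending only on $\ell,c,d$. So (\ref{cone}) holds for $\psi_j$ on $[\sigma_i,\sigma_{i+1}]$ if $r$ is small. The vector $\zeta$ is $\cF_{\sigma_i}$-measurable, with values in a finite set which does not depend on $r$.

{\it Step 3: Summation.} The lemmas can be applied separately on events in $\cF_{\sigma_i}$, by setting $\tau=\sigma_i$ outside the event. On $\{\dist(x_j,\partial D_{\sigma_i})>(\ell+2)r\}$, the support of $\psi_j$ keeps the distance $r$ from $\partial D_t$ on $[\sigma_i,\sigma_{i+1}]$. If it lies inside, Lemma \ref{lem:int} applies, and if it lies outside, it contributes nothing. On the complementary event we apply Lemma \ref{lem:bd} for each value of $\zeta$. In this case $\supp\psi_j$ stays in the layer
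$$
\Sigma_r=\{(\omega,t,x);\ \dist(x,\partial D_t)\le(2\ell+3)r\}.
$$
Summation over $i$ and $j$ gives, with a constant $C_\ell$ independent of $r$,
$$
\Lambda(1;\sigma_0,T_\ell)\ge-\mathfrak m(Q\cap\Sigma_r)-C_\ell\,E\int_0^T\!\!\int_\T\one_{\Sigma_r}\kappa_tN_t\,dx\,dt .
$$
As $r\downarrow0$, the sets $Q\cap\Sigma_r$ decrease to the empty set. Also $\partial D_t$ is a Lebesgue null set. Hence the right-hand side tends to zero. Almost surely $T_\ell=T$ for large $\ell$, and so $\Lambda(1;\sigma,T)\ge0$.

{\it Step 4.} Let $G_t=\langle(a-b)_+\rangle_t$. Replacing $\sigma$ by $T$ outside an arbitrary event in $\cF_\sigma$, we obtain $G_\sigma\le E[G_T+\lambda\int_\sigma^TG_t\,dt\,|\,\cF_\sigma]$. Since $G\le2N$, iteration of this inequality proves the theorem.
\end{proof}

\begin{cor}\label{cor:dirac}
For each terminal value there is at most one measure-valued entropy solution, and it is an entropy solution.
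\end{cor}
\begin{proof}
If $\xi=\tilde\xi$, the optional process $\langle|a-b|\rangle_t$ vanishes at all stopping times. By the section theorem it vanishes identically. Thus $\nu_{t,x}$ and $\tilde\nu_{t,x}$ are the same Dirac mass $\delta_{u_t(x)}$. This applies in particular to $\tilde\nu=\nu$. Weak right-continuity of $\nu$ gives weak right-continuity of $u$ in $L^2(\T)$ and right-continuity of $\|u_t\|_{L^2}$, hence strong right-continuity.
\end{proof}

\section{Existence for the BSPDE}

We first show that consistent approximations converge.

\begin{prop}\label{prop:conv}
Suppose (A1) and (A2), and let $\xi$ be a terminal value. Let $u^n$ be adapted fields, right-continuous in $L^1(\T)$, such that $u^n_T=\xi$, $|u^n_t|\le N_t$ for one $N\in\cM$, and $E\int_0^T\int_{\T\setminus D_t}|u^n|\,dx\,dt\to0$. Assume that for each sign and each $\phi,K$ there are progressive processes $\varrho_n\ge0$ with $E\int_0^T\varrho_n\,dt\to0$ such that
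$$
Y^n_t=\cE^\pm_t(u^n;\phi,K)+\int_0^t\varrho_n(s)\,ds
$$
has the properties (i) and (ii) of Definition \ref{def}. Then the entropy solution $u$ with terminal value $\xi$ exists, and $u^n\to u$ in $L^1(\Omega\times[0,T]\times\T)$.
\end{prop}
\begin{proof}
We use the following fact.
\begin{itemize}
\item[(S)] Let $Y^n$ be right-continuous submartingales with uniformly integrable $\sup_t|Y^n_t|$. Suppose $Y^n\to Y$ weakly in $L^1(\Omega\times[0,T])$ and $Y^n_T\to Y_T$ weakly in $L^1(\Omega)$. Then $Y$ agrees almost everywhere with an RCLL submartingale with terminal value $Y_T$.
\end{itemize}
Indeed, by Mazur's lemma, suitable convex combinations converge in $L^1(\Omega)$ at $T$ and at almost every $t$. The limit is a submartingale along these times. Its regularization from the right differs from it at no more than countably many of them.

{\it Step 1: The limit.} Along a subsequence, $(u^n)$ generates a progressively measurable Young measure $\nu_{t,x}$. It is carried by $[-N_t,N_t]$ and equals $\delta_0$ almost everywhere outside $Q$. Put $\nu_{T,x}=\delta_{\xi(x)}$. Call $K$ \emph{regular} if $E\int_0^T\nu_t(\{a=K_t\})\,dt=0$. For every $K$, the martingale $K+c$ is regular for all but countably many $c$. For regular $K$, the integrands in $\cE^\pm$ are continuous in $a$ outside a $\nu$-null set. So $Y^n$ converges to $Y=\cE^\pm(\nu;\phi,K)$ in the sense required in (S).

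{\it Step 2: A right-continuous version.} By (ii) and (S), the process $\int\phi(x)(\pm a-k)_+\,d\nu_t$ agrees almost everywhere with an RCLL process whenever $k>0$ and $\pm k$ is regular. Countably many of these integrands, together with functions of $x$ alone, span a dense subspace of $C(\T\times[-c,c])$ for every $c$. Hence, almost surely, $\nu_t$ has an essential right limit at every $t<T$. These limits form a version of $\nu$ which is a Young process. It equals $\delta_0$ outside $D_t$ for all $t$, because $\{(t,x);\ x\notin\bar D_t\}$ is open and $\partial D_t$ is a null set.

{\it Step 3: The entropy inequalities.} Let $K$ be regular. Now $Y$ is right-continuous, so (ii) follows from (S).

For (i), let $\supp\phi\subset D_t$ on $[\sigma,\tau]$, and put $\gamma_t=1\wedge\dist(\supp\phi,\T\setminus D_t)$. Define $\tau'=\inf\{t\ge\tau;\ \gamma_t\le\gamma_\tau/2\}\wedge T$ on $\{\sigma<\tau\}$, and $\tau'=\sigma$ otherwise. Along a further subsequence, $Y^n_\sigma$ and $Y^n_{\tau'}$ converge weakly, the former to some $\eta$. We apply (S) to the submartingales $Y^n_{t\wedge\tau'}-Y^n_{t\wedge\sigma}$. The limiting RCLL submartingale equals $Y_t-\eta$ for $\sigma\le t<\tau'$, and also for $t=T$ on $\{\tau'=T\}$. On $\{\sigma<\tau\}$ we have $\tau<\tau'$ or $\tau=\tau'=T$. Thus $E[Y_\tau-Y_\sigma]\ge0$, and the same holds on subintervals.

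For general $K$ we use regular martingales $K\pm c$ and let $c\downarrow0$. So $\nu$ is a measure-valued entropy solution. By Corollary \ref{cor:dirac}, $\nu=\delta_u$, and $u$ does not depend on the subsequence. Testing the Young measure with $|a-u_t(x)|$ gives strong convergence.
\end{proof}

\begin{thm}\label{thm:ex}
Suppose (A1), (A2) and
\begin{itemize}
\item[(A3)] $|\dv_xF(t,x,a)+f(t,x,a)|\le\lambda(1+|a|)$.
\end{itemize}
Then for every terminal value $\xi$ there is a unique entropy solution $u$. It satisfies
$$
|u_t|\le\Theta_t:=e^{(1+2\lambda)(T-t)}E\big[1+\sup\nolimits_x|\xi(x)|\,\big|\,\cF_t\big].
$$
\end{thm}
\begin{proof}
{\it Step 1: A monotone scheme.} With the unit vectors $e_i$, let
\begin{gather*}
\dv_nG(x)=n\sum_i\big(G_i(x+\tfrac{e_i}n)-G_i(x)\big),\\
\Delta_nv(x)=n^2\sum_i\big(v(x+\tfrac{e_i}n)-2v(x)+v(x-\tfrac{e_i}n)\big),
\end{gather*}
and $A_nv=\dv_n[F(t,\cdot,v)]+\frac{\kappa_t}n\Delta_nv$. The value $A_nv(x)$ is nondecreasing in $v(x\pm e_i/n)$. Hence, for any two functions $v,w$,
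\begin{equation}\label{kato}
\one_{\{v>w\}}(A_nv-A_nw)\le A_n(v\vee w)-A_nw=\dv_n[\Phi(\cdot,v,w)]+\tfrac{\kappa_t}n\Delta_n(v-w)_+ .
\end{equation}
Let $O_n$ be the set of $(\omega,t)$ on which $\kappa_t\le n$ and $\sup_x|(\dv_n-\dv_x)F(t,x,\pm\Theta_t)|\le1$ for both signs. Then $\one_{O_n}\to1$ almost everywhere. Put
$$
g_n(t,v)=\one_{O_n}\big(A_nv+f(t,\cdot,v)\big)-n\one_{\T\setminus D_t}\,v
$$
and consider
$$
u^n_t(x)=E\Big[\xi(x)+\int_t^Tg_n(s,u^n_s)(x)\,ds\,\Big|\,\cF_t\Big].
$$
On each lattice $x+n^{-1}\mathbb Z^d$ this is a finite system with a uniformly Lipschitz driver. Picard iteration gives a jointly measurable solution with RCLL paths and $p$-integrable supremum. For $K\in\cM$, Tanaka's formula shows that
\begin{equation}\label{tanaka}
(u^n_t(x)-K_t)_++\int_0^t\one_{\{u^n_s(x)>K_s\}}\,g_n(s,u_s^n)(x)\,ds
\end{equation}
is a submartingale. We only discuss positive parts below, as negative parts are treated in the same way.

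{\it Step 2: The bound.} By (A3) and the choice of $O_n$, we have $g_n(t,\Theta_t)\le(1+2\lambda)\Theta_t$. Moreover $\Theta_t+(1+2\lambda)\int_0^t\Theta_s\,ds$ is a martingale. The right-hand side of (\ref{kato}) has integral zero over $\T$. So Tanaka's formula for $u^n-\Theta$ gives
$$
E\|(u^n_t-\Theta_t)_+\|_{L^1}\le\lambda\int_t^TE\|(u^n_s-\Theta_s)_+\|_{L^1}\,ds .
$$
By Gronwall's lemma $u^n\le\Theta$, and likewise $u^n\ge-\Theta$.

{\it Step 3: Consistency.} We integrate (\ref{tanaka}) against $\phi$, use (\ref{kato}) with $w=K_s$, and move the difference operators onto $\phi$. The penalty contributes $-n\int_{\T\setminus D_s}\one_{\{u^n>K_s\}}u^n\phi\,dx$. This vanishes if $\supp\phi\subset D_s$ and is nonpositive if $K\ge0$. The remaining terms are bounded above by $-R^+_{u^n}(s,\phi,K_s)+\varrho_n(s)$, where
$$
\varrho_n=C_\phi\Big(\big(\tfrac1n+1-\one_{O_n}\big)\kappa\,(\Theta+|K|)+\sup_x|(\dv_n-\dv_x)F(x,K)|\Big).
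$$
By dominated convergence, $E\int_0^T\varrho_n\,dt\to0$. The same computation with $\phi=1$ and $K=0$ shows that $nE\int_0^T\int_{\T\setminus D_t}|u^n|\,dx\,dt$ is bounded. Proposition \ref{prop:conv} and Corollary \ref{cor:dirac} now give the assertion.
\end{proof}

\section{Characterization of the marginal value}

We return to the swing option. Let $X$ be nonnegative, adapted and right-continuous with $\sup_tX_t\in L^p$, and put $\bar X_t=E[\sup_sX_s|\cF_t]$. We use the following results of Bender and Dokuchaev (2016); see Section 2 and Theorem 4.1 of the preprint of May 2013.
\begin{itemize}
\item There is a version of $J$ which is RCLL in $t$, concave in $y$, and gives the value also at random initial conditions. It solves (\ref{swing}) for every $y<1$.
\item The marginal value $\pi=-D^-_yJ$ satisfies $0\le\pi(t,y)\le\bar X_t$ and vanishes at $y_0=1-LT$.
\item For every $s$ and $\cF_s$-measurable $Y_s\le1$ there is an optimal control $v$. With $Y_r=Y_s+\int_s^rv$, dynamic programming shows that $J(r,Y_r)+\int_s^rvX$ is a martingale on $[s,T]$.
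\end{itemize}
Let $H(t,a)=-L(X_t-a)_+$, and regard $D=(y_0,1)$ as a fixed subset of a sufficiently large circle.

\begin{thm}\label{thm:swing}
The field $u=(\pi-\bar X)\one_D$ is the unique entropy solution for $F(t,a)=H(t,\bar X_t+a)$, $f=0$ and $\xi=-\bar X_T\one_D$. It determines the price through $J(t,y)=\int_y^1\pi(t,\eta)\,d\eta$.
\end{thm}
\begin{proof}
By concavity of $J$, the field $\pi$ is right-continuous in $L^1(D)$. Fix $\phi$ and $K\in\cM$, and let $V_t=\int_D(K_t-\pi(t,\eta))_+\phi(\eta)\,d\eta$. We claim that
\begin{equation}\label{claim}
V_t-\int_0^t\!\!\int_D\one_{\{K_r>\pi\}}\big(H(r,K_r)-H(r,\pi)\big)\phi'\,d\eta\,dr
\end{equation}
is a submartingale on $[0,T]$. This gives (i) and (ii) for $\cE^-(u;\phi,K-\bar X)$. If $\supp\phi\subset D$, then $\cE^+-\cE^-$ is a martingale by (\ref{swing}), so (i) holds for $\cE^+$. Finally, (ii) is trivial for $\cE^+$ because $u\le0$.

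Since $\pi\ge0$, the process (\ref{claim}) does not change if $K$ is replaced by the submartingale $\bar K=K_+$. Define
\begin{align*}
I(r,y)&=\int_{y_0}^y(\bar K_r-\pi(r,\eta))\phi\,d\eta\\
&=\bar K_r\int_{y_0}^y\phi\,d\eta+J(r,y)\phi(y)-J(r,y_0)\phi(y_0)-\int_{y_0}^yJ(r,\eta)\phi'\,d\eta .
\end{align*}
Then $I(r,y)\le V_r$. As $\pi$ is nondecreasing in $y$, equality holds at $y^*(r)=y_0\vee\sup\{y\in D;\ \pi(r,y)<\bar K_r\}$.

Fix $s<t$, and let $v$ and $Y$ be optimal from $Y_s=y^*(s)$. We compute the drift of $I(r,Y_r)$ term by term. The process $J(r,Y_r)$ has drift $-v_rX_r$, and $J(r,\eta)$ has drift $H(r,\pi(r,\eta))$ by (\ref{swing}). Optional sampling at the time when $Y$ reaches $\eta$ shows that $\int_{y_0}^{Y_r}J(r,\eta)\phi'\,d\eta$ has drift $J(r,Y_r)\phi'(Y_r)v_r+\int_{y_0}^{Y_r}H(r,\pi)\phi'\,d\eta$. Hence $I(r,Y_r)$ is a submartingale plus the time integral of
\begin{multline*}
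-v_r(X_r-\bar K_r)\phi(Y_r)-H(r,0)\phi(y_0)-\int_{y_0}^{Y_r}H(r,\pi)\phi'\,d\eta\\
\ge\int_{y_0}^{Y_r}\big(H(r,\bar K_r)-H(r,\pi)\big)\phi'\,d\eta .
\end{multline*}
Here we used $-v_r(X_r-\bar K_r)\ge H(r,\bar K_r)\ge H(r,0)$. It follows that
$$
E[V_t|\cF_s]\ge V_s+E\Big[\int_s^t\!\!\int_D\one_{\{\eta<Y_r\}}\big(H(r,\bar K_r)-H(r,\pi)\big)\phi'\,d\eta\,dr\,\Big|\,\cF_s\Big].
$$
We iterate this inequality along partitions whose mesh tends to zero. Let $r$ be a continuity time of $(\pi,K)$, and let $\eta$ be a continuity point of $\pi(r,\cdot)$ with $\pi(r,\eta)\ne\bar K_r$. If $s$ is the partition point preceding $r$, then $|Y_r-y^*(s)|\le L(r-s)$. So monotonicity of $\pi$ gives $\one_{\{\eta<Y_r\}}\to\one_{\{\bar K_r>\pi(r,\eta)\}}$. Where $\pi(r,\eta)=\bar K_r$ the integrand vanishes. The claim follows by dominated convergence.
\end{proof}

\section{A vanishing viscosity limit}

We finally treat (\ref{second}) in a fixed Lipschitz domain $D\subset\T$, under the following assumption.
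\begin{itemize}
\item[(B)] $\mathbb F$ is the augmented filtration of a Brownian motion $(W^1,\dots,W^m)$. The vector fields $\beta_1,\dots,\beta_{\bar m}$ on $\T$ are progressive, and their $C^j$-norms are bounded uniformly in $(\omega,t)$ for each $j$. (A2) holds with a constant $\kappa$, and $F$ is $C^1$ in $(x,a)$. The terminal value $\xi$ is bounded and vanishes outside $D$.
\end{itemize}
With $\eps\Delta u$ added to the bracket, equation (\ref{second}) is super-parabolic, and its nonlinear terms are Lipschitz from $L^2(D)$ to $H^{-1}(D)$. The variational theory in the triple $H^1_0(D)\subset L^2(D)\subset H^{-1}(D)$, which needs no regularity of $\partial D$, gives a unique progressive solution
$$
u^\eps\in L^2(\Omega\times[0,T];H_0^1(D)),\qquad Z^{\eps}\in L^2(\Omega\times[0,T];L^2(D)^m),
$$
with $u^\eps$ continuous in $L^2(D)$ and $u^\eps_T=\xi$; see Zhou (1992) and Qiu and Tang (2012, Section 2). We extend $u^\eps$ by zero to $\T$.

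We adjoin independent Brownian motions $W^{m+1},\dots,W^{\bar m}$ and put $Z^{\eps,k}=0$ for $k>m$. From now on repeated indices $k$ are summed up to $\bar m$, and $\partial_k=\beta_k\cdot\nabla$. Let $\Psi$ be the flow
$$
d\Psi_t=\tfrac12(\partial_k\beta_k)(t,\Psi_t)\,dt+\beta_k(t,\Psi_t)\,dW^k_t,\qquad\Psi_0=\mathrm{id}.
$$
It consists of smooth diffeomorphisms and is continuous in every $C^j$. The suprema over $t$ of the $C^j$-norms of $\Psi_t$ and $\Psi_t^{-1}$ have all moments; see Kunita (1990, Chapter 4). With $\Gamma_t=\det\nabla\Psi_t$ we define
\begin{gather*}
\hat F(t,y,a)=\Gamma_t(\nabla\Psi_t)^{-1}F(t,\Psi_t,a/\Gamma_t),\qquad\hat f(t,y,a)=\Gamma_t\,f(t,\Psi_t,a/\Gamma_t),\\
\hat\xi=\Gamma_T\,\xi(\Psi_T),\qquad D_t=\Psi_t^{-1}(D).
\end{gather*}
On the enlarged filtration these data satisfy (A1) and (A2), with $p=2$ and the same $\lambda$. We call $u$ an \emph{entropy solution of} (\ref{second}) if $\hat u_t=\Gamma_t\,u_t(\Psi_t)$ is an entropy solution for $(\hat F,\hat f,\hat\xi)$ in the sense of Definition \ref{def}.

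\begin{thm}\label{thm:visc}
Suppose (B). Then (\ref{second}) has a unique entropy solution $u$. It is bounded and $\mathbb F$-adapted, and has the following properties.\\
(a) $u^\eps\to u$ in $L^j(\Omega\times[0,T]\times D)$ for every $j<\infty$ as $\eps\downarrow0$.\\
(b) The solutions for two terminal values satisfy
$$\|(u_t-\tilde u_t)_+\|_{L^1}\le e^{\lambda(T-t)}E\big[\|(\xi-\tilde\xi)_+\|_{L^1}\,\big|\,\cF_t\big].$$
(c) There are $\mathbb F$-progressive $H^{-1}(D)$-valued processes $Z^1,\dots,Z^m$ with $Z^k+\partial_ku\in L^2(\Omega\times[0,T]\times D)$ such that (\ref{second}) holds in the sense of distributions on $D$.
\end{thm}

The proof rests on a chain rule. For a test function $\phi$ put $\varphi_t=\phi\circ\Psi_t^{-1}$, and let $\theta_t=\det\nabla(\Psi_t^{-1})$. These smooth fields solve the transport and continuity equations of the flow,
$$
d\varphi=\tfrac12\partial_k\partial_k\varphi\,dt-\partial_k\varphi\,dW^k,\qquad d\theta=\tfrac12B_kB_k\theta\,dt-B_k\theta\,dW^k .
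$$

\begin{lem}\label{lem:chain}
Let $\vartheta$ be an It\^o process in $C^\infty(\T)$ of the form
$$
d\vartheta=-\big(\tfrac12B_kB_k\vartheta+B_kh^k+g\big)dt+h^kdW^k .
$$
Put $w=u^\eps-\vartheta$ and $\bar g=\dv[F(\vartheta)]+\eps\Delta\vartheta+f(u^\eps)-g$. Suppose that $\vartheta\ge0$ on $[\sigma,\tau]$, or that $\supp\varphi_t\subset D$ on $[\sigma,\tau]$. Then
$$
\int_Dw_+\varphi\,dx-\int_0^t\!\!\int_D\one_{\{w>0\}}\Big(\big(F(u^\eps)-F(\vartheta)\big)\cdot\nabla\varphi-\eps w\Delta\varphi-\bar g\varphi\Big)dx\,ds
$$
is a local submartingale on $[\sigma,\tau]$.
\end{lem}
\begin{proof}
With $z^k=Z^{\eps,k}-h^k$ and $G=F(u^\eps)-F(\vartheta)+\eps\nabla w$, we have in $H^{-1}(D)$
$$
dw=-\big(\tfrac12B_kB_kw+B_kz^k+\dv G+\bar g\big)dt+z^kdW^k .
$$
Let $\eta$ be smooth and convex, with $\eta=0$ on $(-\infty,0]$, $\eta'=1$ on $[\delta,\infty)$ and $\eta''\le2/\delta$. In both cases of the lemma, $\eta'(w)\varphi$ and $\eta(w)\nabla\varphi$ belong to $H^1_0(D)$.

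It\^o's formula therefore applies to $\int_D\eta(w)\varphi\,dx$. To see this, replace $u^\eps$ by $(1-\alpha\Delta_D)^{-1}u^\eps$, where $\Delta_D$ is the Dirichlet Laplacian. This is an $L^2(D)$-valued It\^o process, so the scalar formula holds for almost every $x$. As $\alpha\downarrow0$, its drift converges in $L^2(0,T;H^{-1})$, while the corresponding factor $\eta'(\cdot)\varphi$ converges in $L^2(\sigma,\tau;H^1_0)$.

For each $k$, the terms in the drift of $\int_D\eta(w)\varphi\,dx$ which involve $\beta_k$ or $z^k$ are
$$
\int_D\Big(\big(\tfrac12B_kw+z^k\big)\partial_k(\eta'\varphi)+\tfrac12\eta''(z^k)^2\varphi-\tfrac12B_k[\eta(w)]\,\partial_k\varphi-\eta'z^k\partial_k\varphi\Big)dx .
$$
We insert $B_k=\partial_k+\dv\beta_k$ and find that the total drift equals
\begin{multline}\label{ito}
\int_D\Big(\tfrac12\eta''\varphi\sum_k(z^k+\partial_kw)^2+\tfrac12(\dv\beta_k)\,\partial_k\big[(w\eta'-\eta)\varphi\big]\\
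+G\cdot\nabla(\eta'\varphi)-\bar g\,\eta'\varphi\Big)dx .
\end{multline}
The first term and the term $\eps\eta''|\nabla w|^2\varphi$ are nonnegative, and we drop them. As $\delta\downarrow0$, the functions $w\eta''(w)$ and $w\eta'(w)-\eta(w)$ tend to zero pointwise and boundedly. Since $|F(u^\eps)-F(\vartheta)|\le\kappa|w|$, the second term and the term $\eta''(F(u^\eps)-F(\vartheta))\cdot\nabla w\,\varphi$ vanish in the limit. It remains to note that $\int_D\nabla w_+\cdot\nabla\varphi\,dx=-\int_Dw_+\Delta\varphi\,dx$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:visc}]
Negative parts are treated throughout by passing to $-u^\eps$.

{\it Step 1: A uniform bound.} Take $\varphi=1$ and $\vartheta_t=(1+\|\xi\|_\infty)e^{c(T-t)}$. Then $h=0$ and $g=c\vartheta-\frac12B_kB_k\vartheta$. For a large constant $c$, independent of $\eps$, we have $\bar g\le\lambda|w|$. Lemma \ref{lem:chain} and Gronwall's lemma give $u^\eps\le\vartheta$. Thus $|u^\eps|\le C$. The fields $\hat u^\eps_t=\Gamma_tu_t^\eps(\Psi_t)$ are then bounded by the martingale generated by $C\sup_{t,y}\Gamma_t(y)$, and they vanish outside $D_t$.

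{\it Step 2: Consistency.} Let $K\in\cM$ and write $dK=\ell^kdW^k$. The field $\vartheta=K\theta$ has the form required in Lemma \ref{lem:chain}, with $h^k=\ell^k\theta-B_k\vartheta$ and $g=0$. We substitute $x=\Psi_t(y)$ and use $\theta_t(\Psi_t)=1/\Gamma_t$. This gives
\begin{align*}
\int w_+\varphi\,dx&=\int(\hat u^\eps-K)_+\phi\,dy,\\
\int\one_{\{w>0\}}\big(F(u^\eps)-F(\vartheta)\big)\cdot\nabla\varphi\,dx&=\int\one_{\{\hat u^\eps>K\}}\big(\hat F(\hat u^\eps)-\hat F(K)\big)\cdot\nabla\phi\,dy .
\end{align*}
By Piola's identity, $\Gamma_t\,(\dv[F(\vartheta)])(\Psi_t)=\dv_y\hat F(t,y,K_t)$. So the process in Lemma \ref{lem:chain} is $\cE^+(\hat u^\eps;\phi,K)$, up to a drift bounded by
$$
\varrho_\eps=\eps\int_\T\big((C+|\vartheta|)|\Delta\varphi|+|\Delta\vartheta|\varphi\big)dx,\qquad E\int_0^T\varrho_\eps\,dt=O(\eps).
$$
Its supremum is integrable, so it is a true submartingale. The two cases of the lemma correspond to (ii) and (i) in Definition \ref{def}.

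By Proposition \ref{prop:conv}, $\hat u^\eps$ converges in $L^1$ to the unique entropy solution $\hat u$. The map $u_t\mapsto\hat u_t$ is an order-preserving isometry of $L^1(\T)$. Together with Step 1 this proves existence, uniqueness and (a). As a right-continuous limit of the $u^\eps$, the field $u$ is $\mathbb F$-adapted. Assertion (b) follows from Theorem \ref{thm:comp}.

{\it Step 3: The equation.} Formula (\ref{ito}) also holds for $\eta(w)=w^2/2$, $\vartheta=0$ and $\varphi=1$. After integration by parts,
\begin{align*}
\int_D(\dv\beta_k)\,\partial_k[(u^\eps)^2]\,dx&=-\int_DB_k(\dv\beta_k)\,(u^\eps)^2\,dx,\\
\int_D\big(F(u^\eps)-F(0)\big)\cdot\nabla u^\eps\,dx&=-\int_D\int_0^{u^\eps}\big(\dv_xF(x,a)-\dv_xF(x,0)\big)da\,dx .
\end{align*}
These terms and the term containing $\bar g$ are bounded by Step 1. Hence $Z^{\eps,k}+\partial_ku^\eps$ is bounded in $L^2(\Omega\times[0,T]\times D)$ and converges weakly along a subsequence. In view of (a) we can pass to the limit in the equation tested with a function in $C_c^\infty(D)$. This gives (\ref{second}) for almost every $t$, and for every $t$ by right-continuity.
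\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bardos, C., Le Roux, A.-Y., N\'ed\'elec, J.-C. (1979). First order quasilinear equations with boundary conditions. \emph{Comm. Partial Differential Equations} 4, 1017--1034.

Bender, C., Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. \emph{Math. Finance} 26, 461--491. arXiv:1305.3988.

Bender, C., Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. \emph{Math. Finance} 27, 902--925.

Cardaliaguet, P., Souganidis, P. E. (2022). On first order mean field game systems with a common noise. \emph{Ann. Appl. Probab.} 32, 2289--2326.

Carmona, R., Delarue, F. (2013). Singular FBSDEs and scalar conservation laws driven by diffusion processes. \emph{Probab. Theory Related Fields} 157, 333--388.

Carrillo, J. (1999). Entropy solutions for nonlinear degenerate problems. \emph{Arch. Ration. Mech. Anal.} 147, 269--361.

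Debussche, A., Vovelle, J. (2010). Scalar conservation laws with stochastic forcing. \emph{J. Funct. Anal.} 259, 1014--1042.

DiPerna, R. J. (1985). Measure-valued solutions to conservation laws. \emph{Arch. Ration. Mech. Anal.} 88, 223--270.

Dokuchaev, N. (2015). Degenerate backward SPDEs in bounded domains and applications to barrier options. \emph{Discrete Contin. Dyn. Syst.} 35, 5317--5334. See also arXiv:1211.5858.

Dokuchaev, N. (2017). First order BSPDEs in higher dimension for optimal control problems. \emph{SIAM J. Control Optim.} 55, 818--834.

Du, K., Tang, S., Zhang, Q. (2013). $W^{m,p}$-solution ($p\ge2$) of linear degenerate backward stochastic partial differential equations in the whole space. \emph{J. Differential Equations} 254, 2877--2904.

Du, K., Zhang, Q. (2013). Semi-linear degenerate backward stochastic partial differential equations and associated forward-backward stochastic differential equations. \emph{Stochastic Process. Appl.} 123, 1616--1637.

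Feng, J., Nualart, D. (2008). Stochastic scalar conservation laws. \emph{J. Funct. Anal.} 255, 313--373.

Friz, P. K., Gess, B. (2016). Stochastic scalar conservation laws driven by rough paths. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33, 933--963.

Karlsen, K. H., Storr{\o}sten, E. B. (2017). On stochastic conservation laws and Malliavin calculus. \emph{J. Funct. Anal.} 272, 421--497.

Kruzhkov, S. N. (1970). First order quasilinear equations in several independent variables. \emph{Math. USSR Sb.} 10, 217--243.

Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations.} Cambridge University Press.

Ma, J., Yong, J. (1999). On linear, degenerate backward stochastic partial differential equations. \emph{Probab. Theory Related Fields} 113, 135--170.

Neves, W. (2003). Scalar multidimensional conservation laws IBVP in noncylindrical Lipschitz domains. \emph{J. Differential Equations} 192, 360--395.

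Peng, S. (1992). Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.} 30, 284--304.

Qiu, J., Tang, S. (2012). Maximum principle for quasi-linear backward stochastic partial differential equations. \emph{J. Funct. Anal.} 262, 2436--2480.

Qiu, J., Wei, W. (2019). Uniqueness of viscosity solutions of stochastic Hamilton--Jacobi equations. \emph{Acta Math. Sci.} 39, 857--873.

Szepessy, A. (1989). Measure-valued solutions of scalar conservation laws with boundary conditions. \emph{Arch. Ration. Mech. Anal.} 107, 181--193.

Vovelle, J. (2002). Convergence of finite volume monotone schemes for scalar conservation laws on bounded domains. \emph{Numer. Math.} 90, 563--596.

Zhou, X. Y. (1992). A duality analysis on stochastic partial differential equations. \emph{J. Funct. Anal.} 103, 275--293.

\endgroup
\end{document}
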